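# STOPPING GREEDY MMD WITHOUT REPLACEMENT: WHEN PATHMIN FAILS AND WHICH PENALTIES REPAIR IT, ON CLOSED MANIFOLDS OF DIMENSION AT LEAST THREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Greedy maximum mean discrepancy (MMD) selection without replacement orders $N$ observations from $\theta P+(1-\theta)Q$ so that its prefixes match a reference sample from $P$. Separating the mixture requires stopping near $\theta N$. This paper asks whether the errors along the greedy path can locate that point. The setting is the energy kernel on a closed submanifold of dimension $m\ge3$. The target $P$ has a smooth positive density, $Q$ is any distribution on the manifold, and the reference size is at least proportional to $N$. In mean square over any fixed range of fractions inside $(0,\theta)$, the greedy error relative to the reference has order $N^{-1/2-1/(2m)}$, matching the best subsets. If $Q$ vanishes on an open set, the constant for the best subsets diverges as the fraction approaches $\theta$. Stopping at the smallest error, the PathMin rule, is then inconsistent. For these mixtures, adding $\gamma_N/k$ to the squared error of the $k$th prefix gives consistent separation if and only if $N^{-1/m}\ll\gamma_N\ll N$. Sufficiency extends to every irreducible $Q$ on the manifold.

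## 1 INTRODUCTION

Mixture separation divides an unlabelled sample from $\theta P+(1-\theta)Q$ into two groups that represent $P$ and $Q$, using a reference sample from $P$. Anonymous (2027) studies the energy-greedy (EG) method for this task. It repeatedly takes the unused observation that brings the selected group closest to the reference in energy distance. That paper shows that the selected fraction must converge to $\theta$. Under a projection or a pairing condition, it proves separation bounds when a suitable stopping size is supplied.

It leaves open whether the greedy path can supply that size. Its path-based rule, PathMin, returns the prefix with the smallest error, and in its experiments this rule often stops early. On the Shuttle data with $\theta=0.3$, the mean selected fractions are $0.215$, $0.202$ and $0.202$ as the pool grows from 510 to 1540 points. Its theory does not decide whether this bias disappears in the limit.

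Bounds of the Monte Carlo order $N^{-1/2}$ cannot decide the question, because PathMin compares errors that are much smaller. The comparison turns out to be between constants in front of the same power of $N$. One therefore needs the exact order of the greedy error, with no logarithmic loss, after a constant fraction of a random pool has been removed.

We obtain this order and use it to analyse stopping. Throughout, both components lie on a closed manifold of dimension $m\ge3$, $P$ has a smooth positive density, and the reference size is at least proportional to $N$. There are three contributions.

- **Optimal order of the greedy path.** For every $Q$, the root-mean-square error over a fixed range of fractions inside $(0,\theta)$ is $O_{\mathbb P}(N^{-1/2-1/(2m)})$. No subsets of those sizes achieve a better order (Theorems 1 and 2).
- **Inconsistency of PathMin.** If $Q$ vanishes on an open set, the PathMin fraction stays away from both $0$ and $\theta$ in probability. The selected group converges to $P$, but the remainder does not converge to $Q$ (Theorem 3).
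- **The exact range of consistent penalties.** For the same mixtures, minimizing the squared error plus $\gamma_N/k$ is consistent exactly when $N^{1/m}\gamma_N\to\infty$ and $\gamma_N/N\to0$. Any fixed positive penalty works for every irreducible $Q$, without knowledge of $\theta$ or $m$ (Theorem 4).

## 2 PROBLEM SETUP

### 2.1 Mixture Model and Greedy Ordering

Fix $\theta\in(0,1)$. We observe an i.i.d. pool $z_1,\dots,z_N$ from $\mathsf M=\theta P+(1-\theta)Q$ and an independent i.i.d. reference sample of size $N_1$ from $P$. Let $\widehat P$ be the empirical distribution of the reference. All limits are taken as $N\to\infty$.

**Assumption 1.** The set $\Sigma$ is a smooth, compact, connected submanifold of a Euclidean space, without boundary and of dimension $m\ge3$. The distribution $P$ has a smooth, strictly positive density on $\Sigma$, and $Q$ is any probability distribution on $\Sigma$. The ratio $N_1/N$ is bounded below by a positive constant.

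For example, $P$ may be a von Mises–Fisher law for normalized features on a sphere. The component $Q$ may be continuous, singular or atomic.

For a signed measure $A$ of total mass zero, put $E(A):=-\iint|x-y|\,A(dx)A(dy)$, where $|\cdot|$ is the Euclidean norm. For a nonempty index set $S$ with empirical distribution $\widehat P_S$, define
$$\operatorname{err}(S)^2:=\tfrac12E(\widehat P_S-\widehat P).$$
This is the squared MMD for the energy kernel. Starting from $S_0=\varnothing$, EG sets
$$S_{k+1}=S_k\cup\{i_{k+1}\},\qquad i_{k+1}\in\operatorname*{arg\,min}_{i\notin S_k}\operatorname{err}(S_k\cup\{i\}).\tag{1}$$
Ties may be broken arbitrarily. Write $\operatorname{err}_k:=\operatorname{err}(S_k)$.

### 2.2 Stopping Rules

For $\gamma\ge0$, let
$$k_\gamma\in\operatorname*{arg\,min}_{1\le k<N}\Big\{\operatorname{err}_k^2+\frac\gamma k\Big\}.\tag{2}$$
PathMin is the case $\gamma=0$, and we denote its output by $k^*$. The penalty changes neither the ordering nor the order of its computational cost.

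Let $\mu_P,\mu_Q,\mu_{\mathsf M}$ be the kernel mean embeddings, and let $\widehat\mu(S)$ be the embedding of $\widehat P_S$. With $\alpha=|S|/N$, the partition identity of Anonymous (2027, Equation (12)) is
$$(1-\alpha)\big(\widehat\mu(S^c)-\mu_Q\big)=\big(\widehat\mu([N])-\mu_{\mathsf M}\big)+\alpha\big(\mu_P-\widehat\mu(S)\big)+(\theta-\alpha)(\mu_P-\mu_Q).\tag{3}$$
A rule *separates consistently* if $\widehat\mu(S)\to\mu_P$, $\widehat\mu(S^c)\to\mu_Q$ and $\alpha\to\theta$ in probability.

The distribution $Q$ is *irreducible* if $Q\ge tP$ fails for every $t>0$. This is the usual condition for identifying $\theta$ (Blanchard et al., 2010). It holds whenever $Q$ vanishes on a nonempty open subset of $\Sigma$.

## 3 GREEDY PATH ERROR AND STOPPING

### 3.1 The Greedy Path Below the Mixture Proportion

**Theorem 1.** *Under Assumption 1, for each fixed $\alpha\in(0,\theta)$,*
$$\frac1N\sum_{1\le k\le\alpha N}k^2\operatorname{err}_k^2=O_{\mathbb P}\big(N^{1-1/m}\big),\qquad \max_{1\le k\le\alpha N}k^2\operatorname{err}_k^2=O_{\mathbb P}\big(N^{1-1/(2m)}\big).\tag{4}$$
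*Both bounds are uniform in $Q$.*

The second bound improves on the Monte Carlo order for every prefix of linear size in this range. The stopping results rest on the sharper first bound.

The proof is in Appendix B. Each greedy point minimizes a potential over the unused candidates. If it minimized over all of $\Sigma$, its potential would lie below the surrounding average at every radius, and the selection would dissipate energy at every scale. We localize this dissipation with a weight that depends on position and scale.

Removal creates holes in the pool, where the potential may fall below its value at the selected point. We therefore divide the path into short stages. Opening a hole within one stage takes unusually many selections nearby, and the localized bound shows that this happens only on a small set.

### 3.2 Lower Bounds for Every Subset

**Theorem 2.** *Suppose Assumption 1 holds, and let $\mathcal O\subseteq\Sigma$ be nonempty and open. There are constants $c,C,\Delta_0>0$, independent of $Q$, for which the following hold for every fixed $\Delta\in(0,\Delta_0]$.*

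*(a) For each $a\in(0,1)$ there is $c_a>0$ such that, with probability tending to one, every $S$ with $|S|\ge aN$ satisfies $\operatorname{err}(S)^2\ge c_aN^{-1-1/m}$.*

*(b) If $Q(\mathcal O)\le\Delta$, then with probability tending to one, every $S$ with $|S|\ge(\theta-\Delta)N$ satisfies $\operatorname{err}(S)^2\ge c\,\Delta^{-2/m}N^{-1-1/m}$.*

*(c) With probability at least $1-C\Delta-o(1)$, every nonempty $S$ with $|S|\le\Delta N$ satisfies $\operatorname{err}(S)^2\ge c\,(\Delta N)^{-1-1/m}$.*

Theorem 1 and part (a) give, for fixed $0<a<\alpha<\theta$,
$$\frac1N\sum_{aN\le k\le\alpha N}\frac{\operatorname{err}_k^2}{\min_{|S|=k}\operatorname{err}(S)^2}=O_{\mathbb P}(1).$$

Part (b) measures the cost of having few candidates to spare. A ball of radius $r$ in $\mathcal O$ has an expected surplus of order at most $\Delta Nr^m$, while its count fluctuates by $(Nr^m)^{1/2}$. Shortages are therefore common up to the radius $(N\Delta^2)^{-1/m}$. Appendix C gives the proof.

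### 3.3 From Path Errors to Stopping

**Theorem 3.** *Suppose Assumption 1 holds, and let $\mathcal O\subseteq\Sigma$ be nonempty and open. For every $\eta>0$ there is $\Delta>0$, independent of $Q$, such that every $Q$ with $Q(\mathcal O)\le\Delta$ satisfies*
$$\liminf_{N\to\infty}\ \mathbb P\big(\Delta<k^*/N<\theta-\Delta\big)\ge1-\eta.\tag{5}$$
*The selected group satisfies $\widehat\mu(S_{k^*})\to\mu_P$ in probability. On the event in (5),*
$$\|\widehat\mu(S_{k^*}^c)-\mu_Q\|\ge\Delta\|\mu_P-\mu_Q\|-o_{\mathbb P}(1).$$

If $Q(\mathcal O)=0$, the theorem applies for every $\eta$. Thus a standard condition that makes $\theta$ identifiable also makes PathMin inconsistent. The theorem also covers components $Q$ of full support, provided they give small enough mass to $\mathcal O$.

**Theorem 4.** *Suppose Assumption 1 holds, and let $\gamma_N\ge0$ be deterministic.*

*(a) If $Q$ is irreducible and*
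$$N^{1/m}\gamma_N\to\infty,\qquad\gamma_N/N\to0,\tag{6}$$
*then stopping at $k_{\gamma_N}$ separates consistently.*

*(b) If $Q$ vanishes on a nonempty open subset of $\Sigma$, then (6) is also necessary for $k_{\gamma_N}/N\to\theta$ in probability.*

Both theorems are proved in Appendix D.

## 4 RELATED WORK

**Greedy MMD selection.** The closest work is Anonymous (2027), which supplies the separation problem, EG, PathMin and identity (3). Its bounds are no faster than $N^{-1/2}$. For equal-weight greedy selection, Teymur et al. (2021), Pronzato (2023) and Shao et al. (2024) give general bounds of order $k^{-1/2}$ up to logarithms. The $1/k$ herding bound of Chen et al. (2010) uses an interior condition that fails in infinite dimension (Bach et al., 2012). Karvonen & Santin (2026) prove optimal Sobolev rates for greedy quadrature with re-optimized weights. Separation requires equal weights and distinct observed points.

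**Energy-minimizing points.** On spheres, the exponent $1/2+1/(2m)$ is the classical one for optimally placed points (Beck, 1984). Colasanto et al. (2026) study sharp rates for more general targets. For greedy maximization of the sum of distances on a sphere, Bilyk et al. (2023) prove a Monte Carlo bound and report numerical evidence for a nearly optimal rate. Bilyk et al. (2026) treat singular Riesz and Green kernels. Comparing the potential at the greedy point with its mean is the standard step in such analyses, and Lemma 8 localizes it.

**Thinning.** Discarding sample points by specially designed rules can greatly reduce discrepancy (Dwivedi & Mackey, 2024; Smirnov & Vershynin, 2025). These results do not analyse the ordering (1).

**Mixture fractions and stopping.** Consistent estimators of $\theta$ are known under suitable identifiability conditions (Blanchard et al., 2010; Ramaswamy et al., 2016). Theorem 4 shows that the greedy errors alone also yield one, and determines how large the penalty must be.

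**Proof techniques.** The Lipschitz radius in Appendix B.3 adapts Calderón–Zygmund stopping and the minimal radius of stochastic homogenization (Gloria et al., 2020). The cubic identity in Appendix B.5 is a rate conservation argument (Miyazawa, 1994). Lower bounds from disjoint bumps go back to Bakhvalov (1959).

## A ANALYTIC PRELIMINARIES

Let $D$ be the square root of the nonnegative Laplace–Beltrami operator. A dilation of the ambient space preserves the ordering and multiplies all squared errors by one constant. We may therefore assume that $\Sigma$ has geodesic diameter less than $1$ and that all positive eigenvalues of $D$ are at least $2$.

Write $d$ for geodesic distance, $B(x,r)$ for a closed ball, and $\Lambda_r(x,y):=1+d(x,y)/r$. Integrals and $L^p$ norms refer to volume unless another measure is shown. A *scale* is one of the numbers $1,\frac12,\frac14,\dots$, and sums over $\ell$, $r$ or $R$ run over scales. A *bump* for $B(z,r)$ is a function $0\le\varphi\le1$ supported in that ball, equal to one on $B(z,r/2)$, and satisfying $|\nabla^i\varphi|\lesssim r^{-i}$.

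We use the following standard estimates.

**Lemma 5.** *Let $0<\ell\le1$, and let $i,i',\tau$ be nonnegative integers.*

*(a) Uniformly over $F$ in a bounded set of even Schwartz functions, the kernel of $F(\ell D)$ satisfies*
$$|\nabla_x^i\nabla_y^{i'}F(\ell D)(x,y)|\lesssim\ell^{-m-i-i'}\Lambda_\ell(x,y)^{-\tau}.$$

*(b) If $F\in C_c^\infty(0,\infty)$ and $\mathcal T$ is a classical pseudodifferential operator of order $\omega$, the kernel of $F(\ell D)\mathcal T$ satisfies the same bound with an extra factor $\ell^{-\omega}$.*

*(c) The kernel of $e^{-\ell^2D^2}$ is positive, integrates to one, and is $\gtrsim\ell^{-m}$ when $d(x,y)\le2\ell$.*

For compactly supported $F$, part (a) is the kernel bound of the semiclassical functional calculus (Zworski, 2012, Chapter 14). Dyadic decomposition and the uniform boundedness principle give the stated form; see also Geller & Mayeli (2008, Lemma 4.1). In (b), $F(\ell D)$ is microlocalized away from zero frequency, so $\ell^\omega F(\ell D)\mathcal T$ lies in the same semiclassical class. For (c), see Li & Yau (1986).

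Put $s:=(m+1)/2$ and $\mathcal KY(x):=-\int|x-y|\,Y(dy)$ for $x\in\Sigma$.

**Lemma 6.** *(a) For signed measures $A$ of mass zero, $E(A)\asymp\|A\|_{H^{-s}}^2$.*

*(b) There are $c_m>0$ and a classical operator $\mathcal R$ of order $m$ with the following property. If $Y$ has mass $-1$ and $g=\mathcal KY-c$ for a constant $c$, then*
$$Y=c_mD^{m+1}g+\mathcal Rg+v,\qquad\|v\|_\infty\lesssim1+\|g\|_1.$$

*Proof.* In local coordinates, $-|x-y|$ has an expansion at the diagonal in terms homogeneous of degrees $1,2,\dots$. Away from the origin, the Fourier transform of $-|u|$ on $\mathbb R^m$ is a positive multiple of $|\xi|^{-m-1}$. Hence $\mathcal K$ is a classical elliptic operator with principal symbol $c_m^{-1}|\xi|^{-m-1}$ (Hsiao & Wendland, 2008, Chapter 7).

Suppose a distribution $A$ has mass zero and $\mathcal KA$ is constant. Then $A$ is smooth by ellipticity, and $E(A)=0$. Energy distance separates measures, so $A=0$.

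The upper bound in (a) follows from the order of $\mathcal K$. Gårding's inequality gives $E(A)\ge c\|A\|_{H^{-s}}^2-C\|A\|_{H^{-s-1}}^2$. If the lower bound failed, Rellich compactness would produce $A\ne0$ of mass zero with $E(A)=0$. Since $E\ge0$ on distributions of mass zero, Cauchy–Schwarz would make $\mathcal KA$ constant, a contradiction.

The elliptic estimate, compactness and the same injectivity give
$$\|Y\|_{H^{-2m-1}}+|c|\lesssim\|\mathcal KY-c\|_{H^{-m}}+|Y(\Sigma)|\lesssim1+\|g\|_1.$$
Take a parametrix $\mathcal P=c_mD^{m+1}+\mathcal R$, with $\mathcal P\mathcal K=\mathrm{Id}-\mathcal S$ and $\mathcal S$ smoothing. Then (b) holds with $v=c\mathcal P1+\mathcal SY$. ∎

## B PROOFS FOR SECTION 3.1

Identify $S_j$ with its counting measure, and let $\Pi$ be the counting measure of the pool. Let $x_j$ be the point chosen at step $j+1$. Put
$$A_j:=S_j-j\widehat P,\qquad E_j:=E(A_j)=2j^2\operatorname{err}_j^2,\qquad Y_j:=A_j-\widehat P,$$
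$$g_j:=\mathcal KY_j-\mathcal KY_j(x_j),\qquad G_j:=1+\|g_j\|_1,$$
with $E_0=0$. As a function of $x$, $E(Y_j+\delta_x)$ equals $2\mathcal KY_j(x)$ plus a constant. Rule (1) therefore says that $g_j\ge0$ at every unused candidate. Write $g_j^-$ for the negative part of $g_j$.

Choose $p\in(1+1/m,\ m/(m-1))$ and let $q=p/(p-1)\in(m,m+1)$. Then choose $\sigma$ and $\kappa>0$ with
$$m/q+m\kappa<\sigma<1,\qquad p(1-\kappa)>1+1/m.\tag{7}$$
In particular $\sigma>1/2$. Since $m\ge3$, we also have $p<3/2$.

Further parameters are fixed in the order $L$, then $\varepsilon$ and $\ell_0$, then $\lambda$, then $b$. Once $L,\varepsilon,\ell_0$ are fixed, implied constants may depend on them. Before Appendix B.5 they do not depend on $\lambda$ or $b$. The symbol $X$ denotes a quantity that is $O_{\mathbb P}(1)$ uniformly in $Q$. It may change from line to line and depend on all fixed parameters. It never depends on the step, the scale, or the set $Z$ below.

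### B.1 A Localized Energy

Call $\varphi$ a *test function at $(z,r)$* if $|\nabla^i\varphi|\le r^{-i}\Lambda_r(z,\cdot)^{-4m}$ for $0\le i\le4m$. Let $[Y](z,r)$ be the supremum of $|Y(\varphi)|$ over these functions. Define
$$H_j(z,\ell):=1+\ell^{-m-1}\int\Lambda_\ell(z,y)^{-2m}|g_j(y)|\,dy.$$
For $\ell\le R\le1$, this definition gives
$$H_j(y,\ell)\le\Lambda_\ell(y,z)^{2m}H_j(z,\ell),\qquad\Big(\frac\ell R\Big)^{m+1}\le\frac{H_j(z,R)}{H_j(z,\ell)}\le\Big(\frac R\ell\Big)^{m-1},\qquad H_j(z,1)\asymp G_j.\tag{8}$$

Let $0\le\chi\le1$ be even, equal to one on $[0,1]$ and zero on $[2,\infty)$, with $\sqrt\chi$ and $\sqrt{1-\chi}$ smooth. Set $\psi(t)=\chi(t/2)-\chi(t)$. Then $\sum_\ell\psi(\ell D)$ is the identity minus the projection onto constants. For a power of two $L\ge4$, put
$$F_L(t):=(1-e^{-t^2})\chi(t/L)(1-\chi(Lt)),\qquad\beta(t):=\Big(\frac{F_L(t)}{c_mt^{m+1}}\Big)^{1/2},\qquad\beta_\ell:=\beta(\ell D).$$
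The function $\beta$ belongs to $C_c^\infty(0,\infty)$ and is positive on $[1,4]$. Lemmas 5 and 6, together with (8), yield
$$\ell^m|\beta_\ell Y_j(y)|\le C_LH_j(y,\ell),\qquad\big|\ell^m\beta_\ell^2Y_j(y)-\ell^{-1}F_L(\ell D)g_j(y)\big|\le C_L\,\ell\,H_j(y,\ell).\tag{9}$$

Let $r$ be a scale, $Z$ an $r$-separated set of $J\ge1$ points, and $0<\varepsilon\le1$. Define
$$t(x):=r+\varepsilon\,d(x,Z),\qquad w(x,\ell):=\frac{(r\ell)^\sigma}{(\ell+t(x))^{2\sigma}},\qquad V(Y):=\sum_\ell\ell^m\int w(y,\ell)|\beta_\ell Y(y)|^2\,dy.$$
Write $V(\cdot,\cdot)$ for the associated bilinear form. The weight satisfies $w(x,\ell)\le(r/\ell)^\sigma$ and
$$w(x,\ell')\le\max\Big\{\frac\ell{\ell'},\frac{\ell'}\ell\Big\}^\sigma w(x,\ell),\qquad|w(y,\ell)-w(x,\ell)|\le\varepsilon\Lambda_\ell(x,y)^2w(x,\ell).\tag{10}$$
All estimates involving $V$ hold simultaneously for the stated choices of $r$ and $Z$. We may therefore choose $Z$ after seeing the whole path.

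**Lemma 7.** *We have $[Y_j](z,r)\lesssim H_j(z,r)$ for every $z$, and $\sum_{z\in Z}[Y_j](z,r)^2\lesssim V(Y_j)+Jr^m$.*

*Proof.* Expand a test function using $\psi(\ell D)=\beta_\ell\,(\psi/\beta)(\ell D)$. Apply Lemma 5, first moving $D^{4m}$ onto the test function when $\ell<r$. This gives
$$[Y_j](z,r)\lesssim r^m+\sum_{\ell\ge r}\Big(\frac r\ell\Big)^m\int\Lambda_\ell(z,\cdot)^{-4m}|\beta_\ell Y_j|+\sum_{\ell<r}\Big(\frac\ell r\Big)^{4m}\int\Lambda_r(z,\cdot)^{-4m}|\beta_\ell Y_j|.$$
By (8) and (9), the term with index $\ell$ is $\lesssim\min\{r/\ell,\ell/r\}H_j(z,r)$. This proves the first claim.

For the second, square each term, apply Cauchy–Schwarz, and sum over $Z$. Separation gives
$$\sum_{z\in Z}\Lambda_\ell(z,y)^{-4m}\lesssim(\ell/r)^{m+\sigma}w(y,\ell)\quad(\ell\ge r),\qquad\sum_{z\in Z}\Lambda_r(z,y)^{-4m}\lesssim(r/\ell)^\sigma w(y,\ell)\quad(\ell\le r).\tag{11}$$
The resulting sum for index $\ell$ is $\lesssim\min\{r/\ell,\ell/r\}^{m-\sigma}V(Y_j)$. Minkowski's inequality completes the proof. ∎

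### B.2 One Greedy Step

For $u\ge0$, write $I_{j,\ell}(u):=\ell^{-m-1}\int_{B(x_j,\ell)}u$. Put
$$W(x):=\sum_\ell w(x,\ell),\qquad\mathcal H_j:=\sum_\ell w(x_j,\ell)H_j(x_j,\ell),\qquad\mathcal N_j:=\sum_\ell w(x_j,\ell)I_{j,\ell}(g_j^-).$$
These sums are finite because $g_j$ is Lipschitz and vanishes at $x_j$. The term $\mathcal H_j$ is the dissipation, and $\mathcal N_j$ is the cost of holes in the pool.

**Lemma 8.** *The parameters $L$ and $\varepsilon$ can be fixed so that*
$$V(Y_{j+1})\le(1+N^{-1})V(Y_j)-c\mathcal H_j+C\big(W(x_j)+\mathcal N_j+r^\sigma G_j+NV(\widehat P-P)\big).\tag{12}$$
*Moreover,*
$$E_{j+1}\le(1+N^{-1})E_j-cG_j+C\|g_j^-\|_1+X.\tag{13}$$

*Proof.* Write $x=x_j$, $g=g_j$ and $H(\ell)=H_j(x,\ell)$. We first estimate $V(Y_j,\delta_x)$. Fix $\ell_0\le1/L$. The scales above $\ell_0$ contribute at most $C_{L,\ell_0}r^\sigma G_j$, both to this quantity and to $\mathcal H_j$.

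For $\ell\le\ell_0$, replace $w(y,\ell)$ by $w(x,\ell)$ in the defining integral. By (8)–(10), the contribution of this scale is at most
$$w(x,\ell)\big\{\ell^{-1}F_L(\ell D)g(x)+C_L(\varepsilon+\ell_0)H(\ell)\big\}.$$
Now use the identity
$$F_L(t)=-e^{-t^2}+\chi(t/L)-(1-e^{-t^2})\chi(Lt)+e^{-t^2}(1-\chi(t/L)).$$
The last two terms have the forms $L^{-2}F^{(1)}(Lt)$ and $L^{-1}F^{(2)}(t)$, with $F^{(1)}$ and $F^{(2)}$ bounded in the Schwartz space uniformly in $L$. Hence, with $C$ independent of $L$,
$$\ell^{-1}F_L(\ell D)g(x)\le-\ell^{-1}e^{-\ell^2D^2}g(x)+\frac CL\big\{H(\ell/L)+H(L\ell)+H(\ell)\big\}.$$
By (10), the weighted sum over $\ell\le\ell_0$ of the last term is at most $CL^{\sigma-1}\mathcal H_j$.

For $u\ge0$, decomposition into annuli gives
$$\ell^{-m-1}\int\Lambda_\ell(x,\cdot)^{-2m}u\lesssim\sum_{R\ge\ell}(\ell/R)^{m-1}I_{j,R}(u).$$
Since $m-1>\sigma$, the weighted sum of the left side is at most $C\sum_Rw(x,R)I_{j,R}(u)$, with $C$ independent of $L,\varepsilon,\ell_0$. Apply this to $|g|$ and to $g^-$. Then use $g=|g|-2g^-$, the lower heat kernel bound for $|g|$, and the upper bound for $g^-$. We obtain
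$$V(Y_j,\delta_x)\le-\big(c-CL^{\sigma-1}-C_L(\varepsilon+\ell_0)\big)\mathcal H_j+C\big(W(x)+\mathcal N_j\big)+C_{L,\ell_0}r^\sigma G_j.$$
Choose $L$ large, and then $\varepsilon,\ell_0$ small, so that the first bracket is at least $c/2$.

Smoothness of $P$ gives $\|\beta_\ell P\|_\infty\lesssim\ell^{m+3}$. Thus $|V(Y_j,P)|\lesssim r^\sigma G_j$ and $V(P)\lesssim r^\sigma$. Also $V(\delta_x)\lesssim W(x)$, and
$$2|V(Y_j,\widehat P-P)|\le V(Y_j)/N+NV(\widehat P-P).$$
Expanding $V(Y_j+\delta_x-\widehat P)$ proves (12).

Direct expansion also gives $E_{j+1}-E_j\le-2\widehat P(g)+1$. Moreover,
$$|(\widehat P-P)(g)|\le\big(E_j\,E(\widehat P-P)\big)^{1/2}+1,\qquad P(g)\ge c\|g\|_1-C\|g^-\|_1.$$
The mean of $E(\widehat P-P)$ is $O(1/N_1)$, so (13) follows. ∎

### B.3 Controlling Depletion

Put $\alpha':=(\alpha+\theta)/2$. For a small constant $b>0$, set
$$T:=\lfloor bN\rfloor,\qquad n(r):=Tr^m,\qquad h:=T^{-1/m}.$$
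Stage $i$ consists of the indices $(i-1)T\le j<iT$. Let $\nu_i$ be the counting measure of the points $x_j$ in this stage. We use the stages up to the first multiple $K$ of $T$ above $\alpha N$. Their number is bounded, and $K+1\le\alpha'N$ for small $b$ and large $N$.

Choose $C_0$ so that $P(B(z,r/2))\ge2r^m/C_0$ and $P(B(z,3r))\le C_0r^m/2$ for all $z$ and $r\le1$. Choose $C_1$ so that bumps for $B(z,r)$ and $B(z,2r)$, divided by $C_1$, are test functions at $(z,r)$. Put $\Theta:=2(C_0+C_1+2)$, and let $\lambda$ be a small scale.

For a scale $r\ge h$, call $(z,r)$ *regular for stage $i$* if:

- **(R1)** $\widehat P(B(z,r))\ge r^m/C_0$ and $\widehat P(B(z,2r))\le C_0r^m$;
- **(R2)** $[Y_{(i-1)T}](z,R)\le n(r)$ for all scales $R\le r$;
- **(R3)** more than $\Theta n(r)$ candidates in $B(z,\lambda r)$ are unused when the stage starts;
- **(R4)** $\nu_i(B(z,r))\le\Theta n(r)$.

Define
$$\rho_i(x):=h\vee\sup\{r-d(x,z):(z,r)\text{ is irregular for some stage }i'\le i\},$$
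$$M_i:=\sup_{R>0}\ n(R)^{1-\kappa}\operatorname{vol}\{\rho_i\ge R\}^{1/p}.$$
The functions $\rho_i$ are 1-Lipschitz and nondecreasing in $i$, and $M_i$ is finite. If a scale $r$ exceeds $\rho_i(x)$, then $(x,r)$ is regular for stages $1,\dots,i$.

Let $\mathcal G_i$ be the event that all pairs $(z,1)$ are regular for these stages. On $\mathcal G_i$ we have $\rho_i\le1/2$. Conditions (R1) and (R4) then give
$$(\nu_i+T\widehat P)(B(x,R))\lesssim n(R)\qquad(R\ge\rho_i(x)).\tag{14}$$
Within stage $i$, the measure $|Y_j-Y_{(i-1)T}|$ is dominated by $\nu_i+T\widehat P$. Combining (14) with (R2) gives, for every scale $R$,
$$[Y_j](x,R)\lesssim n(R\vee\rho_i(x))\qquad((i-1)T\le j\le iT).\tag{15}$$
Suppose $u\ge0$ and $u(x)\lesssim u(y)$ whenever $d(x,y)\le\rho_i(x)/2$. Then
$$\int u\,d(\nu_i+T\widehat P)\lesssim T\int u.\tag{16}$$
Indeed, bound $u(x)$ by its average over that ball. On the ball, $\rho_i(y)\asymp\rho_i(x)$ and $d(x,y)\le\rho_i(y)$, so Fubini's theorem and (14) apply.

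**Lemma 9.** *Let $\lambda$ be sufficiently small. On $\mathcal G_i$, every nonempty $r$-separated set $Z\subseteq\{\rho_i\le r\}$ satisfies*
$$V(Y_{iT})+\sum_{j<iT}\mathcal H_j\le T\Omega\Big(X+C\lambda^{1/4}\sum_{i'\le i}M_{i'}\Big),\qquad\Omega:=n(r)^\kappa(Jr^m)^{1/q}.\tag{17}$$
*For $j$ in stage $i$,*
$$E_{j+1}\le(1+N^{-1})E_j-cG_j+X+C\lambda^{1/4}\int\rho_i\,n(\rho_i).\tag{18}$$

*Proof.* **Weights and reference noise.** Bounding $w^q$ by the sum of its values for the single points of $Z$ gives
$$\|w(\cdot,\ell)\|_q\lesssim(Jr^m)^{1/q}\min\{(\ell/r)^\sigma,(r/\ell)^{\sigma-m/q}\}.$$
Since $r\ge h$, condition (7) implies
$$\sum_\ell e(\ell)\|w(\cdot,\ell)\|_q\lesssim\Omega,\qquad e(\ell):=n(\ell)^\kappa+n(\ell)^{-\kappa-1/q}\ge1.\tag{19}$$
Let $\xi_\ell:=N_1\ell^m|\beta_\ell(\widehat P-P)|^2$. The second and fourth moments of an independent sum give $\mathbb E\xi_\ell(y)\lesssim1$ and $\mathbb E\xi_\ell(y)^2\lesssim1+1/n(\ell)$. By Hölder's inequality, $\mathbb E\|\xi_\ell\|_p\lesssim1+n(\ell)^{-1/q}$. Thus $\sum_\ell\|\xi_\ell\|_p/e(\ell)$ has bounded mean, and (19) yields
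$$NV(\widehat P-P)\le X\Omega.\tag{20}$$

**The potential in a hole.** Fix $j$ in stage $i$, and write $\rho=\rho_i$ and $g=g_j$. Fix $y$, and let $R$ be the scale in $(\rho(y),2\rho(y)]$. Up to a constant, $g$ is the sum of the pieces $g^{(\ell)}=\psi(\ell D)\mathcal KY_j$. By Lemma 5(b) and (15),
$$|\nabla^ag^{(\ell)}|\lesssim\ell^{1-a}\,n(\ell\vee R)\qquad\text{on }B(y,\rho(y)/2),\quad0\le a\le m+2.$$

The pieces with $\ell\le R$ sum to a function of size $\lesssim Rn(R)$. Its increments from $y$ over distances at most $u\le\rho(y)/2$ are $\lesssim u\log(eR/u)\,n(R)$.

The rest of $g$ has $(m+2)$th derivative $\lesssim\sum_{\ell>R}T/\ell\lesssim T/R$. In normal coordinates $v$ at $y$, it is therefore a polynomial of degree at most $m+1$, up to an error $O(|v|^{m+2}T/R)$. Equivalence of norms on polynomials, on a ball of radius $cR$, bounds the gradient of this polynomial by a constant times
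$$\Gamma(y):=\rho(y)^{-m-1}\int_{B(y,\rho(y)/2)}|g|+n(\rho(y)).$$
For small $\lambda$, it follows that $|g(y')-g(y)|\lesssim(u/R)^{3/4}R\,\Gamma(y)$ whenever $d(y,y')\le u\le\lambda R$.

By (R3) and (R4), some candidate within $\lambda R$ of $y$ stays unused throughout the stage, and $g\ge0$ there. Also $g(x_j)=0$. Taking $u=\min\{\lambda R,d(y,x_j)\}$ gives
$$g^-(y)\lesssim\lambda^{1/4}\min\{1,d(y,x_j)/\rho(y)\}^{1/2}\rho(y)\Gamma(y).\tag{21}$$
By Fubini's theorem, $\|g^-\|_1\lesssim\lambda^{1/4}(G_j+\int\rho\,n(\rho))$. For small $\lambda$, this turns (13) into (18).

**Summing over scales.** Let $\ell_j$ be the smallest scale above $\rho(x_j)/2$. For $\ell\ge\ell_j$ we have $\rho<3\ell$ on $B(x_j,\ell)$. Hence (21) and Fubini's theorem give
$$I_{j,\ell}(g^-)\lesssim\lambda^{1/4}\big\{H_j(x_j,\ell)+I_{j,\ell}(\rho\,n(\rho))\big\}.$$
For $\ell<\ell_j$, we have $\rho\asymp\ell_j$ on $B(x_j,\ell)$. Then (21) bounds $I_{j,\ell}(g^-)$ by $C(\ell_j/\ell)^{1/2}$ times the right side above, evaluated at $\ell_j$.

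The hypothesis on $Z$ gives $\rho(x)\le r+d(x,Z)\le t(x)/\varepsilon$ for every $x$. Thus $w(x_j,\ell)\lesssim(\ell/\ell_j)^\sigma w(x_j,\ell_j)$ for $\ell<\ell_j$. Since $\sigma>1/2$,
$$\mathcal N_j\lesssim\lambda^{1/4}\mathcal H_j+\lambda^{1/4}\sum_{\ell\ge\ell_j}w(x_j,\ell)I_{j,\ell}(\rho\,n(\rho)).\tag{22}$$
For small $\lambda$, the first term is absorbed in (12).

**Summing over the stage.** A point $y$ contributes to the last sum in (22) only if $\rho(y)<3\ell$ and $x_j\in B(y,\ell)$. In that case $w(x_j,\ell)\lesssim w(y,\ell)$. By (14), there are $\lesssim n(\ell)$ such indices $j$. Using (10), $\sigma<1$, Hölder's inequality and (19), the total of these sums over the stage is
$$\lesssim T\int n(\rho(y))\,w(y,\rho(y))\,dy\lesssim T\sum_Rn(R)\operatorname{vol}\{\rho\ge R\}^{1/p}\|w(\cdot,R)\|_q\lesssim TM_i\Omega.$$

If $d(x,y)\le\rho(x)/2$, then $t(y)\le2t(x)$. So (16) applies to $W$, and the stage total of $W(x_j)$ is $\lesssim T\Omega$. Finally,
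$$\int\rho\,n(\rho)\lesssim\sum_RR\,n(R)\operatorname{vol}\{\rho\ge R\}^{1/p}\lesssim M_iT^\kappa,\qquad r^\sigma T^\kappa\le\Omega.$$

All these estimates apply to each earlier stage with its own $\rho_{i'}\le\rho_i$. Since $(1+1/N)^N$ is bounded, summing (18) bounds $r^\sigma\sum_{j<iT}G_j$ by the right side of (17). Summing (12), with (20) and $V(Y_0)\lesssim r^\sigma+V(\widehat P-P)$, now proves (17). ∎

### B.4 Irregular Balls Are Rare

**Lemma 10.** *The constants $\lambda$ and $b$ can be fixed so that, for each stage, $\mathbb P(\mathcal G_i)\to1$ and $M_i\le X$.*

*Proof.* Argue by induction on $i$, working on $\mathcal G_{i-1}$ when $i\ge2$. Call a family of sets indexed by the scales $r\ge h$ *thin* if every $r$-separated subset of its $r$th member has size $J$ satisfying
$$Jr^m\le X\,n(r)^{-p(1-\kappa)}.$$
The member of a thin family with $r=1$ is empty with probability tending to one.

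**Condition (R2).** This always holds in stage 1, because $[Y_0]\le1$. Let $i\ge2$. By (15), there is a fixed scale $\lambda'\le1/2$ such that $\rho_{i-1}(z)\le\lambda'r$ implies $[Y_{(i-1)T}](z,R)\le n(r)$ for all $R\le\lambda'r$.

The sets $\{\rho_{i-1}>\lambda'r\}$ are thin. Indeed, $\rho_{i-1}\ge\lambda'r/2$ on the ball of radius $\lambda'r/2$ around each of their points, and $M_{i-1}\le X$.

At any other center where (R2) fails, some scale $R\in(\lambda'r,r]$ satisfies $\rho_{i-1}(z)\le R$ and $[Y_{(i-1)T}](z,R)>n(R)$. There are boundedly many such scales. For each, Lemma 7 and (17) for stage $i-1$ give
$$Jn(R)^2\le XT\,n(R)^\kappa(JR^m)^{1/q}.$$
Since $Jn(R)=TJR^m$, these centers are also thin.

**Conditions (R1) and (R3).** Fix a small $\zeta>0$. For each scale $r\ge h$, partition $\Sigma$ into cells of diameter at most $\zeta\lambda r$ and volume $\gtrsim(\zeta\lambda r)^m$. Call a cell inaccurate if its reference count, or its count of $P$-generated candidates, has relative deviation from its mean greater than $\zeta$.

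By Chernoff's bound this has probability at most $4e^{-c'n(r)}$, where $c'>0$ depends on the fixed parameters. If $J_r$ is the number of inaccurate cells, then $\sum_{r\ge h}J_rr^mn(r)^p$ has bounded mean. So the centers within $3r$ of an inaccurate cell are thin.

At every other center, (R1) holds. Suppose (R2) holds there too. Let $k=(i-1)T$, and let $\varphi$ be a bump for $B(z,\lambda r)$. It varies by $O(\zeta)$ on each cell. Therefore
$$\begin{aligned}(\Pi-S_k)(\varphi)&=\Pi(\varphi)-(k+1)\widehat P(\varphi)-Y_k(\varphi)\\&\ge(\theta-\alpha')NP(\varphi)-C\zeta N(\lambda r)^m-C_1n(r)\ \ge\ cN(\lambda r)^m-C_1n(r),\end{aligned}$$
provided $\zeta$ is small in terms of $\theta-\alpha'$. If $b<c\lambda^m/(C_1+\Theta)$, this proves (R3).

Thus the failures of (R1)–(R3) are thin. Condition (R4) always holds at $r=1$, so $\mathbb P(\mathcal G_i)\to1$.

**Condition (R4).** On $\mathcal G_i$, let $Z\subseteq\{\rho_i\le r\}$ be an $r$-separated set of centers where (R1) and (R2) hold but (R4) fails. For $z\in Z$, take a bump $\varphi$ for $B(z,2r)$. Once $\Theta n(r)/2$ points of $B(z,r)$ have been selected in the stage,
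$$Y_j(\varphi)\ge(\Theta/2-C_0-C_1)\,n(r)\ge n(r).$$
At least $n(r)$ further selections of the stage fall in $B(z,r)$. At each of them, Lemma 7 and (8) give $n(r)\lesssim H_j(x_j,r)\lesssim\mathcal H_j$. The balls have bounded overlap, so $Jn(r)^2\lesssim\sum_{j<iT}\mathcal H_j$. By (17) and the induction hypothesis,
$$n(r)^{1-\kappa}(Jr^m)^{1/p}\le X+C\lambda^{1/4}M_i.\tag{23}$$

**Closing the estimate.** If $(z,r)$ is irregular and $\rho_i(z)>r$, then $B(z,r)$ lies inside an irregular ball of larger scale. Iterating, every irregular ball lies inside one, of no smaller scale, whose center satisfies $\rho_i(z)\le r$. For $R>h$, the set $\{\rho_i\ge R\}$ is therefore covered by such balls with $r\ge R/2$.

Centers that are irregular for an earlier stage satisfy $\rho_{i-1}(z)\ge r$, so they are thin. The others either belong to the thin families above or are covered by (23). At each scale, a maximal $r$-separated set of centers bounds the volume of the union by $CJr^m$. Summing over $r\ge R/2$ gives
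$$M_i\le X+C\lambda^{1/4}M_i,$$
the range $R\le h$ being trivial. Here $C$ does not depend on $\lambda$, $b$ or $i$. Fix $\lambda$ with $C\lambda^{1/4}\le1/2$, and then fix $b$. Since $M_i$ is finite, $M_i\le X$. ∎

### B.5 Proof of Theorem 1

Constants may now depend on $b$. Work on the event $\mathcal G_i$ of the last stage, and let $\rho$ be its radius function. The measure $\nu:=S_K+(K+1)\widehat P$ dominates $|Y_j|$ for $j\le K$, and satisfies (14) and (16) with this $\rho$. Lemma 10 and (7) give
$$\int\rho\,n(\rho)\le Xh\sum_{R\ge h/2}n(R)^{1+1/m-p(1-\kappa)}\le Xh.\tag{24}$$

Let $\varphi_{z,r}:=r^me^{-r^2D^2}(z,\cdot)$ and $a_j(z,r):=Y_j(\varphi_{z,r})$. By Lemma 6(a) and the spectral theorem,
$$E_j\lesssim1+\|Y_j\|_{H^{-s}}^2\lesssim1+\sum_rr^{1-m}\int a_j(z,r)^2\,dz.\tag{25}$$
We show that the average of the right side over $j<K$ is at most $XTh$.

**Pairs with $r<\rho(z)$.** Here $|a_j|\le\nu(\varphi_{z,r})\lesssim n(\rho(z))$, so $a_j^2\lesssim n(\rho(z))\,\nu(\varphi_{z,r})$.

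By (14), points farther than $\rho(z)/2$ from $z$ contribute $\lesssim Tr^m$ to $\nu(\varphi_{z,r})$. Their total contribution to (25) is $\lesssim T\int\rho\,n(\rho)$.

For the nearer points $v$, we have $\rho(z)\le2\rho(v)$. Integrating first in $z$, and using $\int\varphi_{z,r}(v)\,dz=r^m$, bounds their contribution by $C\int\rho\,n(\rho)\,d\nu$. By (16) and (24), both contributions are at most $XTh$.

**Pairs with $r\ge\rho(z)$.** Write $\varphi=\varphi_{z,r}$, $a_j=a_j(z,r)$ and $n=n(r)\ge1$. Condition (R1) at the scale $\min\{2r,1\}$, and (14), give $\widehat P(\varphi)\gtrsim r^m$ and $\nu(\varphi)\lesssim n$. Define
$$\Psi(z):=\sum_{j<K}\varphi(x_j)|a_j|+a_K^2+n\lesssim n^2.$$

We have $a_{j+1}-a_j=\varphi(x_j)-\widehat P(\varphi)$. Hence the positive increments of $a_j|a_j|$ sum to at most $C\sum_j\varphi(x_j)(|a_j|+1)\lesssim\Psi(z)$. Comparing with $j=0$ for the upper bound, and with $j=K$ for the lower bound, gives $\max_ja_j^2\lesssim\Psi(z)$.

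Summing the increments of $a_j^3$ now gives
$$3\widehat P(\varphi)\sum_{j<K}a_j^2\le3\sum_{j<K}\varphi(x_j)a_j^2+|a_0|^3+|a_K|^3+Cn\big(1+\max_j|a_j|\big)\lesssim\Psi(z)^{3/2}.$$
Consequently,
$$\frac1N\sum_{j<K}a_j^2\lesssim n^{1/2}\big(\Psi(z)/n\big)^{3/2}.\tag{26}$$

For $v>0$, let $Z$ be a maximal $r$-separated subset of $\{\rho\le r,\ \Psi>vn\}$, assumed nonempty. Lemma 7, (8), (11) and the decay of the heat kernel give
$$\sum_{z\in Z}\varphi_{z,r}(x_j)|a_j(z,r)|\lesssim w(x_j,r)H_j(x_j,r)\le\mathcal H_j.$$
The second part of Lemma 7, (17) and Lemma 10 then give
$$Jvn\lesssim\sum_{j<K}\mathcal H_j+V(Y_K)+Jn\le XTn^\kappa(Jr^m)^{1/q}.$$
Therefore $\operatorname{vol}\{\rho\le r,\ \Psi>vn\}\lesssim Jr^m\le Xn^{\kappa p}v^{-p}$. Since $\Psi/n\lesssim n$ and $p<3/2$,
$$\int_{\{\rho\le r\}}(\Psi/n)^{3/2}\le Xn^{\kappa p+3/2-p}.$$
Now use (26) and $r^{1-m}=Th\,n^{1/m-1}$. The contribution of scale $r$ to the average of (25) is at most
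$$XTh\,n(r)^{1+1/m-p(1-\kappa)}.$$
By (7), these terms sum to at most $XTh$.

Since $Th\asymp N^{1-1/m}$, we have proved $\sum_{j<K}E_j\le XN^{2-1/m}$. This is the first bound in (4).

By (18) and (24), $E_k\le CE_j+X(k-j)$ for $j\le k<K$. Average this over the last $\lceil N^{1-1/(2m)}\rceil$ indices $j\le k$, or take $j=0$ if there are fewer. This gives the second bound.

The only random estimates used concern the reference sample and the $P$-generated candidates. Both bounds are therefore uniform in $Q$. ∎

## C PROOFS FOR SECTION 3.2

Let $\varphi_1,\dots,\varphi_J$ be bumps for disjoint balls of radius $r$. Interpolation between integer Sobolev norms gives
$$\Big\|\sum_lu_l\varphi_l\Big\|_{H^s}^2\lesssim r^{m-2s}\sum_lu_l^2=r^{-1}\sum_lu_l^2.\tag{27}$$

*Proof of Theorem 2(a) and (b).* For (a), take $k_-=aN$ and $Nr^m=1$. For (b), take $k_-=(\theta-\Delta)N$ and $Nr^m=(c_2/\Delta)^2$, where $c_2$ is a small constant chosen below and $\Delta_0\le\min\{c_2,\theta/2\}$.

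Pack $\mathcal O$ with disjoint balls of radius $r$, and discard the half with the largest $Q$-masses. This leaves $J\asymp r^{-m}$ balls, each of $Q$-mass $\lesssim Q(\mathcal O)r^m$. Define their shortages by
$$u_l:=\big(k_-\widehat P(\varphi_l)-\Pi(\varphi_l)\big)_+.$$
If $|S|=k\ge k_-$, the measure $A=S-k\widehat P$ satisfies $-A(\sum_lu_l\varphi_l)\ge\sum_lu_l^2$. Lemma 6(a) and (27) therefore give, for all such $S$ at once,
$$E(A)\gtrsim r\sum_lu_l^2\ge\frac rJ\Big(\sum_lu_l\Big)^2.\tag{28}$$

We claim that $\mathbb Eu_l\gtrsim(Nr^m)^{1/2}$. In (a), the $l$th ball contains no candidate with probability bounded below. Independence of the samples gives $\mathbb Eu_l\gtrsim k_-P(\varphi_l)\gtrsim a$.

In (b), $\Pi(\varphi_l)$ has variance $\asymp Nr^m$ and fourth central moment $\lesssim(Nr^m)^2$. Its mean absolute deviation is thus $\gtrsim(Nr^m)^{1/2}$. Jensen's inequality over the reference sample gives
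$$\mathbb Eu_l\ge c(Nr^m)^{1/2}-\big(N\mathsf M(\varphi_l)-k_-P(\varphi_l)\big)\ge c(Nr^m)^{1/2}-C\Delta Nr^m.$$
The last expression equals $(c-Cc_2)(Nr^m)^{1/2}$, which proves the claim for small $c_2$.

In both cases $\sum_lu_l$ has mean at least a fixed positive multiple of $N$. Changing one candidate changes this sum by at most $2$, and changing one reference point changes it by at most $2N/N_1$. By the Efron–Stein inequality, its variance is $O(N)$. It therefore exceeds half its mean with probability tending to one.

Then (28) gives $E(A)\gtrsim Nr$, and $\operatorname{err}(S)^2=E(A)/(2k^2)\gtrsim r/N$. Substituting the two values of $r$ proves both parts. ∎

*Proof of Theorem 2(c).* Take $J=\lceil4\Delta N\rceil$ disjoint balls of radius $r\asymp J^{-1/m}$. By Chebyshev's inequality, each satisfies $\widehat P(\varphi_l)\ge P(\varphi_l)/2$ except with probability $\lesssim1/(N_1r^m)\lesssim\Delta$. By Markov's inequality, at least half of them do so with probability at least $1-C\Delta$.

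On this event, any $S$ with $|S|\le\Delta N$ misses at least $J/4$ of those balls. Test $\widehat P-\widehat P_S$ against the sum of their bumps. By (27), $\operatorname{err}(S)^2\gtrsim Jr^{2m+1}\asymp(\Delta N)^{-1-1/m}$. ∎

## D PROOFS FOR SECTION 3.3

For fixed $0<\alpha_1<\alpha_2<\theta$, Theorem 1 implies
$$\min_{\alpha_1N\le k\le\alpha_2N}\operatorname{err}_k^2\le XN^{-1-1/m},\tag{29}$$
uniformly in $Q$.

*Proof of Theorem 3.* Apply (29) with $\alpha_1=\theta/4$ and $\alpha_2=\theta/2$. There is $C_\eta$, independent of $Q$, such that
$$\operatorname{err}_{k^*}^2\le C_\eta N^{-1-1/m}$$
with probability at least $1-\eta/2-o(1)$.

Choose $\Delta\le\Delta_0$ so small that $c\Delta^{-2/m}$ and $c\Delta^{-1-1/m}$ both exceed $C_\eta$, and $C\Delta\le\eta/2$. Parts (b) and (c) of Theorem 2 then exclude $k^*\ge(\theta-\Delta)N$ and $k^*\le\Delta N$. This proves (5).

Since $\operatorname{err}_{k^*}\to0$ in probability and both empirical embeddings converge, the remaining claims follow from (3). ∎

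*Proof of Theorem 4(a).* Write $\widehat k=k_{\gamma_N}$, and fix $\alpha_1\in(0,\theta)$. By (29) and $N^{1/m}\gamma_N\to\infty$,
$$\operatorname{err}_{\widehat k}^2+\frac{\gamma_N}{\widehat k}\le(1+o_{\mathbb P}(1))\frac{\gamma_N}{\alpha_1N}.$$
Hence $\widehat k/N\ge\alpha_1-o_{\mathbb P}(1)$. Since $\gamma_N/N\to0$, we also have $\operatorname{err}_{\widehat k}\to0$ in probability.

Fix $t\in(\theta,1)$. By irreducibility, $\mathsf M-tP$ is not a nonnegative measure. So some smooth $\varphi\ge0$ satisfies $\mathsf M(\varphi)<tP(\varphi)$. Simultaneously for all $k\ge tN$,
$$(\widehat P-\widehat P_{S_k})(\varphi)\ge\widehat P(\varphi)-\frac{\Pi(\varphi)}{tN}\ \xrightarrow{\ \mathbb P\ }\ P(\varphi)-\frac{\mathsf M(\varphi)}t>0.$$
By Lemma 6(a), the errors of these prefixes are bounded below by a positive constant with probability tending to one. Thus $\mathbb P(\widehat k\ge tN)\to0$.

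As $\alpha_1$ and $t$ were arbitrary, $\widehat k/N\to\theta$ in probability. The selected group is consistent because its error vanishes, and (3) gives consistency of the remainder. ∎

*Proof of Theorem 4(b).* Suppose first that $N^{1/m}\gamma_N$ is bounded along a subsequence. By (29), the minimum in (2) is at most $XN^{-1-1/m}$ along it. The proof of Theorem 3 then shows that $\widehat k/N$ does not converge to $\theta$.

Suppose next that $\gamma_N\ge cN$ along a subsequence, and that $\widehat k/N\to\theta$ in probability. Fix a small $\Delta>0$ and let $k=\lfloor(\theta+\Delta)N\rfloor$. The quantity $j\operatorname{err}_j$ changes by at most $1$ per step. Applying Theorem 1 at the fraction $\theta-\Delta$ therefore gives
$$\operatorname{err}_k^2\le(2\Delta/\theta)^2+o_{\mathbb P}(1).$$
The penalty at $k$ is smaller than the penalty at $\widehat k$ by
$$\frac{\gamma_N}N\Big(\frac1\theta-\frac1{\theta+\Delta}-o_{\mathbb P}(1)\Big).$$
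This exceeds $c\Delta$ with probability tending to one. For small $\Delta$, the score at $k$ is then below the score at $\widehat k$, a contradiction. ∎

## E LIMITATIONS

**Theoretical limits.** The results require the energy kernel and Assumption 1. They do not cover boundaries, unbounded supports, dimensions one and two, or a component $Q$ with mass outside $\Sigma$. The optimal order is proved in mean square over prefixes, and the bound for each individual prefix has a weaker exponent. These errors are measured against the reference sample, so errors relative to $P$ also include its sampling error. No upper bound matching the factor $\Delta^{-2/m}$ in Theorem 2(b) is proved.

**Stopping rules.** Theorem 3 does not identify a limit for the PathMin fraction. Theorem 4 gives consistency without a rate, and does not select a penalty for a given finite sample. No new experiments are reported. The Shuttle figures of Anonymous (2027) motivate the question, but those data are not claimed to satisfy Assumption 1.
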